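# Optimal Motion Planning for a Pair of Tethered Robots in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two point robots move among polygonal obstacles in the plane, joined by a cable of limited length that may cross itself. Teshnizi and Shell showed that the reduced visibility graph contains a distance optimal pair of paths, which leaves an infinite set to search. We show that polynomially many pairs suffice. Suppose the environment has $n$ vertices and the initial cable has $m$ segments. For inputs in general position, we describe $O(m^2n^2+mn^5)$ pairs of paths that include an optimum for every cable length and every nondecreasing function of the two path lengths. For such inputs, a distance optimal pair is found exactly in $\tilde O(mn^3)$ time on a real RAM, and a single anchored robot is handled in $\tilde O(mn+n^2)$ time. Without general position, we obtain an exact $(mn)^{O(k)}$-time planner for $k$ robots whose cables form a tree and may cross one another.

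## 1 Introduction

A cable lets one rover secure another on steep ground, much as a rope does for a team of climbers. It also couples their motions, since the way one robot passes an obstacle determines how much cable remains for the other.

Teshnizi and Shell (2021) formalized this planning problem for two point robots. Their main theorem says that tightening both paths of a solution gives another solution, so some optimum lies on the reduced visibility graph (RVG). The homotopy classes of the two paths remain to be chosen. Their planner does this by A\* search on an infinite tree, with no polynomial bound. The choice is a real difficulty: $h$ small obstacles in a row already give $2^h$ classes of nearly equal length.

The present paper replaces the infinite set in that theorem by an explicit set of polynomial size. The central tool is a *web* of $O(n)$ segments, taken from the shortest path map of a destination. Unless some other way of reaching the destination shortens both the robot's path and the final cable, the web must separate that robot's start from its partner's final position. Crossings of segments therefore identify all the classes that matter.

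For inputs in general position, this gives a polynomial candidate set (Theorem 2), an $\tilde O(mn^3)$-time planner (Theorem 4), and an $\tilde O(mn+n^2)$-time planner for one anchored robot (Theorem 6). A coarser argument needs no general position and gives polynomial time for any fixed number of robots whose cables form a tree (Theorem 7).

## 2 Related Work

Polynomial algorithms are known when one end of the cable is fixed. Xavier (1999) gave one that is quartic in $n$. The best bound we know of is $O(mn^2\log n)$, due to Brass, Vigan and Xu (2015). These methods trace back along the tether and complete the route by a shortest path, and our exchange arguments build on that idea.

Other planners for an anchored robot search or enumerate homotopy classes (Kim et al. 2014; Salzman and Halperin 2015; Liu et al. 2025). Yang et al. (2022) proved that the anchored robot's admissible configurations form a convex set, and then examine every admissible goal configuration. For two moving robots the closest work is that of Teshnizi and Shell (2021). We know of no earlier exact polynomial-time algorithm for their problem.

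Several of our tools are classical. Hershberger and Snoeyink (1994) compute shortest paths in the universal cover, and Chambers et al. (2010) study taut leashes between prescribed curves. Funnels are due to Lee and Preparata (1984). The concatenation of hourglasses is due to Guibas and Hershberger (1989). Matrix searching (Aggarwal et al. 1987) was applied to geodesic distances by Hershberger and Suri (1997). The new ingredients here are the separation lemma (Lemma 2), the classification it yields, and the resulting planners.

## 3 Problem Statement

The free space $\mathcal W$ is a large rectangle, enclosing the whole input, minus the interiors of pairwise disjoint simple polygons. Robots $a$ and $b$ start at $r_a,r_b$ and have destinations $d_a,d_b$. Let $V$ consist of these four points and the vertices of $\mathcal W$, and put $n=|V|$. The initial cable $c_0$ is a polygonal path from $r_a$ to $r_b$, with $m\ge1$ segments and length at most $\ell$.

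**Definition 1 (TRPMPP).** A *solution* to the tethered robot pair motion planning problem is a pair of paths $\tau_a,\tau_b:[0,1]\to\mathcal W$, from the starts to the destinations, for which there is a continuous $c:[0,1]^2\to\mathcal W$ such that:

- each $c(s,\cdot)$ runs from $\tau_a(s)$ to $\tau_b(s)$ and has length at most $\ell$;
- $c(0,\cdot)$ is homotopic to $c_0$ with endpoints fixed.

This is the model of Teshnizi and Shell. Slack may be taken in before the robots start, and only the obstacles obstruct the robots and the cable.

**Definition 2 (Distance optimality).** A solution is *distance optimal* if it minimizes the larger of the two path lengths.

**Definition 3 (General position).** The input is in *general position* if no three points of $V$ are collinear, any two points of $V$ are joined by a unique shortest path, and no point has more than three shortest paths to a point of $V$.

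This is the customary assumption for shortest path maps. Running times refer to the real RAM with square roots, and $\tilde O$ hides factors polylogarithmic in $mn$.

## 4 The Solution Concept

We work in the universal cover $X$ of $\mathcal W$, with its path metric $\delta$. A *node* is a lift of a point of $V$. A bounded set contains finitely many nodes. The space $X$ is CAT(0), and we use the following standard facts (Bridson and Haefliger 1999, II.1, II.2 and II.4; Hershberger and Snoeyink 1994).

**(X1)** Any two points are joined by a unique geodesic $[x,y]$, which depends continuously on them. A path is a geodesic exactly when it is polygonal and changes direction only at lifted obstacle vertices, with an angle greater than $\pi$ measured through free space. We call these points *bends*. The distance between two constant-speed geodesics is a convex function of time.

**(X2)** If $[x,y]$ bends at $w$, so does $[x',y']$ for all $x',y'$ near $x,y$. Indeed, the directions of $[w,x']$ and $[w,y']$ at $w$ vary continuously, so their angle stays above $\pi$.

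**(X3)** A triangulation of $\mathcal W$ by diagonals lifts to a triangulation of $X$ whose dual graph is a tree. The triangles meeting a connected set form a subtree, and the union of any subtree is convex. A geodesic between points of two triangles meets, in order, the triangles of the dual path between them.

We say that $x$ *sees* $y$ if $[x,y]$ has no bend. A *chord* is a maximal straight segment of $\mathcal W$ or of $X$; it may graze the boundary.

**Definition 4 (Placement).** Lift $c_0$ to a path $C$ from $A$ to $B$. A *placement* is a pair $(A',B')$ of lifts of $d_a,d_b$. Its *profile* is
$$\big(\delta(A,A'),\ \delta(B,B'),\ \delta(A',B')\big).$$
One placement is *no worse* than another if its profile is no larger in any coordinate.

In this language, the theorem of Teshnizi and Shell reads as follows.

**Lemma 1.** *Every solution lifts to paths from $A,B$ to a placement with $\delta(A',B')\le\ell$. Conversely, for every such placement, the constant-speed geodesics $[A,A']$ and $[B,B']$ project to a solution.*

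*Proof.* For the first statement, lift the map $c$. For the second, take as the cable the geodesic between the two moving points. By (X1) it moves continuously and its length is convex in time. That length is at most $\ell$ at both ends of the motion. ∎

To decide which placements matter, we use the shortest path map. Write $\rho_v(z)$ for the length of a shortest path in $\mathcal W$ from $v$ to $z$, or to the projection of $z$ when $z\in X$.

**Theorem 1 (Hershberger and Suri 1999; see also Wang 2021).** *Assume general position and let $v\in V$. In $O(n\log n)$ time one can compute a subdivision of $\mathcal W$ of size $O(n)$, with straight and hyperbolic edges, such that each cell is star-shaped about an apex $u\in V$ and $\rho_v(z)=\rho_v(u)+\|u-z\|$ throughout the cell.*

We refine this map without changing its asymptotic size. Make each point of $V$ a vertex, drawing the full radial segment through it if it lies inside a cell. Then join each apex to all vertices on the boundary of its cell. Call the result $M_v$.

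Every face of $M_v$ is a *sector*: the union of the segments from its apex to one edge, its *base*. The base meets each ray from the apex at most once. No point of $V$ lies in the interior of a face or of an edge.

**Definition 5 (Web).** Let $T_v$ be the tree of shortest paths from $v$ to the points of $V$. For a lift $D$ of $v$, let $T_D$ be the lift of this tree rooted at $D$. For every $u\in V$ and every edge of $M_v$ or $T_v$ incident to $u$, take the chord through the copy of $u$ in $T_D$ that is tangent to that edge. The union $S_D$ of these chords is the *web* of $D$. For $Y\subseteq X$, put
$$N_v(Y)=\{D\text{ a lift of }v:\ S_D\cap Y\neq\emptyset\}.$$
We abbreviate $N_{d_a},N_{d_b}$ to $N_a,N_b$.

A web consists of $O(n)$ chords. It contains $T_D$ and is connected. Two segments in the plane have connected intersection, so at most one lift of a given chord meets a given segment of $X$. Consequently,
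$$|N_v(Y)|=O(jn)\quad\text{whenever $Y$ is a union of $j$ segments.}\tag{1}$$

The next lemma is the main step.

**Lemma 2 (Separation).** *Assume general position. Let $D$ be a lift of $v\in V$, and let $x,y$ be nodes. Suppose no lift of $v$ is strictly closer than $D$ to both $x$ and $y$. Then every path from $x$ to $y$ contains a point $z$ with $[D,z]\subseteq S_D$.*

*Proof.* Let $U=\{z:[D,z]\not\subseteq S_D\}$. For $z\in U$, let $[D,w]$ be the longest initial part of $[D,z]$ that lies in $S_D$. Chords are maximal, so a geodesic cannot leave one by going straight. Hence either $w=D$ or $[D,z]$ bends at $w$. In both cases $w$ is a node.

The finitely many directions in which $S_D$ leaves $w$ divide the remaining directions at $w$ into *gaps*. Label $z$ by $w$ and by the gap containing the direction of $[w,z]$. By (X2), and continuity of that direction, the label is locally constant on $U$.

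Suppose some path from $x$ to $y$ stays in $U$. Then $x$ and $y$ have the same label. We find a lift $D'$ strictly closer to both, which is a contradiction.

*Case 1: $w\notin T_D$.* Shortest paths between points of $V$ are unique, so $\delta(D,w)>\rho_v(w)$. Choose $D'$ with $w\in T_{D'}$. It is strictly closer than $D$ to $w$, and $w$ lies on both $[D,x]$ and $[D,y]$.

*Case 2: $w\in T_D$.* Let $s_x,s_y$ be the straight initial parts of $[w,x],[w,y]$ up to the next node. Their common gap contains no tangent direction of an edge of $M_v$. They therefore start into the interior of the same lifted sector $\sigma$.

We claim that some lifted sector $\sigma'$, with apex $w'$, contains points $x_1\in s_x$ and $y_1\in s_y$ with two properties. Neither point is a node. Also, the segments from $w'$ and from $w$ arrive at $x_1$ in different directions, and likewise at $y_1$.

- Suppose the apex of $\sigma$ is not $w$. Take $\sigma'=\sigma$, and take $x_1,y_1$ close to $w$. The segments $[w,x_1]$ and $[w',x_1]$ start at distinct boundary points of $\sigma$ and otherwise lie in its interior. Neither contains the other, so their directions differ. The same holds at $y_1$.
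- Suppose the apex is $w$. The interiors of $\sigma$ and of its base contain no node. So $s_x,s_y$ cross the base at interior points $x_1,y_1$ and continue beyond it. The base is therefore not on the boundary of $X$. Let $\sigma'$ be the sector on its other side. The segments from $w'$ lie in $\sigma'$, whereas those from $w$ arrive through the interior of $\sigma$.

This proves the claim. Choose $D'$ with $w'\in T_{D'}$. The path from $D'$ through $w'$ to $x_1$ has length $\rho_v(x_1)\le\delta(D,x_1)$. Continue it along $[x_1,x]$. The result has length at most $\delta(D,x)$. It also changes direction at a point that is not a node, so it is not a geodesic. Thus $\delta(D',x)<\delta(D,x)$, and in the same way $\delta(D',y)<\delta(D,y)$. ∎

We also need two visibility facts, neither of which uses general position. The first is a form of the familiar distinction between open and closed hourglasses.

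**Lemma 3.** *Let $Y,Z\subseteq X$ be nonempty, compact and connected. Either a point of $Y$ sees a point of $Z$, or some node $q$ lies on every geodesic from $Y$ to $Z$ and sees a point of $Z$.*

*Proof.* Suppose first that a point $x$ sees no point of $Z$. By (X2), the first bend of $[x,z]$ is locally constant in $z\in Z$, and hence constant.

Now suppose no point of $Y$ sees $Z$. For $y\in Y$ we may then define $q(y)$ as the last point at which all geodesics from $y$ to $Z$ bend. It sees a point of $Z$, since otherwise the preceding paragraph would give a later common bend.

By (X2) and compactness of $Z$, for $y'$ near $y$ all geodesics from $y'$ to $Z$ bend at $q(y)$. Beyond it they agree with those from $y$. Thus $q(y')=q(y)$, and $q$ is constant on $Y$. ∎

**Lemma 4.** *Let $Y,Z$ be segments of $X$, possibly single points. Call their endpoints and all nodes special. If a point of $Y$ sees a point of $Z$, then some chord through two special points meets both $Y$ and $Z$.*

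*Proof.* If $Y$ meets $Z$, take the chord containing $Y$. When $Y$ is a point, take a chord joining it to a different corner of a triangle containing it.

Otherwise, start with any chord meeting both. If it has no special point, translate it sideways until it has one. Then rotate it about that point until it has a second.

Until a new special point appears, the chord touches the boundary only at its ends or at the pivot. It also meets each of $Y,Z$ at the pivot or transversally at an interior point. So the motion can continue, and the limiting chord still meets both segments. Each motion must stop, because a crossing point travels monotonically toward an endpoint of $Y$ or $Z$. ∎

**Definition 6 (Candidates).** Let $\mathcal E$ be the set of chords that meet some segment $C_i$ of $C$ and pass through two points, each a node or an endpoint of $C_i$. A placement $(A',B')$ is a *candidate* if it has one of the following types.

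1. $A'\in N_a(C)$ and $B'\in N_b(C)$.
2. $A'\in N_a(C)$ and $B'\in N_b(S_{A'})$, or the same with the robots exchanged.
3. $A'\in N_a(e)$ and $B'\in N_b(e)$, for some $e\in\mathcal E$.
4. $A'\in N_a(e)$ and $B'\in N_b(e)$, where $e$ is a chord through some $q\in N_v(C)$, $v\in V$, and a second node.

Each $C_i$ contributes $O(n^2)$ chords, so $|\mathcal E|=O(mn^2)$.

**Theorem 2.** *In general position there are $O(m^2n^2+mn^5)$ candidates, and for every placement some candidate is no worse. If the candidate supplied is of type 4, it remains no worse when both robots are routed through $q$.*

*Proof.* By (1), the four types number $O(m^2n^2)$, $O(mn^3)$, $O(mn^4)$ and $O(mn^5)$.

Among the finitely many placements no worse than the given one, choose $(A',B')$ with the least sum of profile coordinates. Put $\alpha=[A,A']$, $\beta=[B,B']$ and $\gamma=[A',B']$. We first show:

> (∗) Every path from a node of $\alpha$ to a point of $\gamma$ meets $S_{A'}$. Every path from a node of $\beta$ to a point of $\gamma$ meets $S_{B'}$.

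Let the path run from a node $x\in\alpha$ to $p\in\gamma$. A lift of $d_a$ strictly closer than $A'$ to $x$ and $B'$ would also be strictly closer to $A$, contradicting our choice. So Lemma 2 applies to the path extended by $[p,B']$, and gives a point $z$ with $[A',z]\subseteq S_{A'}$. Either $z$ is on the original path, or $z\in[p,B']$ and then $p\in[A',z]\subseteq S_{A'}$. The second assertion is symmetric.

If both webs meet $C$, the placement has type 1.

Suppose only $S_{A'}$ meets $C$. Then $C\cup S_{A'}$ contains a path from $B$ to $A'$. By (∗), $S_{B'}$ meets this path, and it must do so in $S_{A'}$. This case and its mirror image give type 2.

Suppose neither web meets $C$, and apply Lemma 3 to $C$ and $\gamma$. If a point of $C$ sees a point of $\gamma$, Lemma 4 gives a chord $e\in\mathcal E$ meeting $\gamma$. By (∗), both webs meet $C\cup e$, so both meet $e$. This is type 3.

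Otherwise some node $q_0\in\alpha\cap\beta$ sees a point of $\gamma$. By Lemma 4, a chord $e$ through $q_0$ and a second node meets $\gamma$. By (∗), both webs meet $e$.

Let $v$ be the projection of $q_0$. Among the lifts of $v$ that are no farther than $q_0$ from either $A$ or $B$, let $q$ be closest to $A$. No lift is strictly closer than $q$ to both $A$ and $B$, so $q\in N_v(C)$ by Lemma 2. Let $g$ be the deck transformation with $gq_0=q$. Then $(gA',gB')$ has type 4, with chord $ge$. Its cable length is unchanged, and
$$\delta(A,q)+\delta(q,gA')\le\delta(A,q_0)+\delta(q_0,A')=\delta(A,A').$$
The same inequality holds for $b$. ∎

The candidates do not depend on $\ell$, and their geodesics project to paths on the RVG. Lemma 1 now gives the following.

**Corollary 1 (Optimality).** *In general position, one set of $O(m^2n^2+mn^5)$ pairs of RVG paths contains an optimal solution for every $\ell$ that admits a solution and every objective that is nondecreasing in the two path lengths.*

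## 5 The Planning Algorithm

We assume general position in this section. Two subroutines let us find the best candidate without listing them all.

The first evaluates distances in $X$. Assign to each point of $\mathcal W$ one triangle containing it. Lifting this choice gives each point of $X$ a *home* triangle. A shortest path, and in particular a segment, meets each triangle of $\mathcal W$ in a connected set. Hence:
$$\text{a lifted shortest path meets at most one lift of each triangle.}\tag{2}$$

Suppose $M$ paths of $\mathcal W$ are *stored*, each a segment or a shortest path. A *route* is an initial part of $C$ followed by $O(1)$ pieces. Each piece is a lifted subpath of a stored path, in either direction, or a segment inside one triangle. We represent points of $X$ by routes that end at them.

**Lemma 5.** *After $\tilde O((m+M)n)$ preprocessing, the following take polylogarithmic time for points $o,x,y$ given by routes:*

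- *computing $\delta(x,y)$;*
- *comparing the homes of $x$ and $y$, for ancestry and for planar depth-first order, in the dual tree rooted at the home of $o$.*

*Proof.* We adapt the method of Guibas and Hershberger (1989).

Encode a walk in the dual tree by the word of directed diagonals of $\mathcal W$ that it crosses. Store, with their reversals, the words of:

- the dual path of each stored path;
- the fan of triangles around each vertex;
- the heavy paths (Sleator and Tarjan 1983) of the subtree met by $C$.

By (2), their total length is $O((m+M)n)$. Record also where the stored paths and $C$ change triangle, so that points on them can be located by binary search.

The word of a route is then a concatenation of logarithmically many stored subwords. The fans connect triangles that share a point. Backtracking occurs only at junctions, and longest-common-prefix queries on a suffix array remove it: each query uses up a subword or settles a junction. So the dual path between any two homes is obtained as logarithmically many subwords. The same queries find where two such paths part, which gives the comparisons.

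For distances, hold geodesics in persistent balanced trees with length sums. Suppose a diagonal $pq$ separates $x$ from $y$, and we hold $[x,p]$, $[x,q]$, $[y,p]$ and $[y,q]$. The first two form a funnel whose extended edges cut $pq$ into ordered intervals. For $z$ in one interval, $[x,z]$ is a fixed prefix of $[x,p]$ or $[x,q]$ followed by one segment (Lee and Preparata 1984; Hershberger and Snoeyink 1994). The same holds for $y$.

The function $\delta(x,z)+\delta(z,y)$ is convex on $pq$, with minimum $\delta(x,y)$. Nested binary search in the two interval lists reduces its minimization to a problem of constant size. Splitting and joining the trees then produces $[x,y]$. This *merge* takes polylogarithmic time.

Build a balanced hierarchy of blocks over each stored word. For each block, compute by merges the four geodesics joining the ends of its first diagonal to the ends of its last. A query path splits into polylogarithmically many blocks and single triangles, which we merge in order. ∎

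We store the shortest paths between all points of $V$, the chords through two points of $V$, and the projections of all web chords and of the chords in $\mathcal E$. Thus $M=O(n^2+mn)$. These paths can be found, and the structure built, in $\tilde O(n^3+mn^2)$ time.

For a segment $e$ of $C$, or a lifted stored chord $e$, planar intersection tests give $N_v(e)$ in $\tilde O(n)$ time. Each member is reached from $e$ along one web chord and one shortest path. Duplicates are removed by sorting.

The second subroutine handles the $O(n^2)$ pairs belonging to one chord in near-linear time.

**Lemma 6 (Lightest partners).** *Let $e$ be a lifted stored chord, given by a route, and assign real weights to the members of $N_b(e)$. In $\tilde O(n)$ time we can find, for every $P\in N_a(e)$, a lightest $Q\in N_b(e)$ with $\delta(P,Q)\le\ell$, or learn that there is none.*

*Proof.* Call the members of the two sets *sites* of kinds $a$ and $b$. Root the dual tree at the home of a point of $e$. Two sites are *related* if the home of one equals or is an ancestor of the home of the other.

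Each site is reached from the root along $e$, a web chord and a shortest path. By (2) and (X3), its root path contains at most three homes of sites of each kind. So there are $O(n)$ related pairs. We find them by sorting and test them directly.

Define the *rank* of a site as the number of sites of its kind with homes on its root path. The rank is at most three, and distinct sites of equal kind and rank are unrelated.

A depth-first tour gives each site an interval, and unrelated sites have disjoint intervals. Halve the sequence of interval endpoints recursively. At each split, pair the sites whose intervals close in the left half with those of the other kind whose intervals open in the right half. Subdivide by kind and rank. This covers all unrelated pairs in $N_a(e)\times N_b(e)$ by blocks $\mathcal P\times\mathcal Q$ with $\sum(|\mathcal P|+|\mathcal Q|)=O(n\log n)$. Within a block all sites are unrelated, and one kind precedes the other.

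Take sites $P_1,P_2,Q_1,Q_2$ of a block, in this cyclic order. The triangles of their root paths form a disk in which the four homes are ears. Extend $[P_1,Q_1]$ and $[P_2,Q_2]$ by segments to the tips of their ears. The extended paths have alternating endpoints on the boundary of the disk, so they intersect. Neither enters the other's ears beyond their bases, so the geodesics themselves intersect. The triangle inequality at a common point gives
$$\delta(P_1,Q_2)+\delta(P_2,Q_1)\le\delta(P_1,Q_1)+\delta(P_2,Q_2).$$
The block's distance matrix, with its columns reversed, is therefore Monge. The row minima of any $r\times c$ submatrix can be found with $O(r+c)$ evaluations (Aggarwal et al. 1987).

Divide the columns into a lighter and a heavier half, and compute row minima over the lighter half. Send the rows with minimum at most $\ell$ to that half and the others to the heavier half. Recurse, testing directly when one column remains. Each of the $O(\log n)$ levels needs $O(|\mathcal P|+|\mathcal Q|)$ evaluations. Finally, keep the best answer for each $P$ over its blocks and related pairs. ∎

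The planner records placements together with a *score*. Except in step 5, the score is $\max(\delta(A,A'),\delta(B,B'))$.

**Algorithm 1: Search over candidates**

1. Build the webs and the structure of Lemma 5.
2. Record a best type 1 candidate with $\delta(A',B')\le\ell$, if there is one.
3. Record every type 2 candidate with $\delta(A',B')\le\ell$.
4. For each $e\in\mathcal E$, apply Lemma 6 with weights $\delta(B,\cdot)$ and record the pairs returned.
5. For each $v\in V$, fix $q_0\in N_v(C)$. For each chord $e$ through $q_0$ and a second node, apply Lemma 6 with weights $\delta(q_0,\cdot)$. For each pair $(P,Q)$ returned, find $q=gq_0\in N_v(C)$ minimizing
$$\max\big(\delta(A,q)+\delta(q_0,P),\ \delta(B,q)+\delta(q_0,Q)\big),$$
and record $(gP,gQ)$ with this score.
6. Return the geodesics to a recorded placement of least score. If nothing was recorded, report that no solution exists.

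**Theorem 3 (Soundness and completeness).** *In general position, Algorithm 1 returns a distance optimal solution if a solution exists, and otherwise reports that there is none.*

*Proof.* Every recorded placement gives a solution by Lemma 1, and its score is at least its true cost.

Conversely, apply Theorem 2 to an optimal placement. If the candidate has type 1 or 2, step 2 or 3 records a score no greater than the optimum. For type 3, replacing $B'$ by the lightest partner of $A'$ cannot raise the score, so step 4 does the same.

For type 4, apply the deck transformation that takes its node $q$ to the fixed lift $q_0$, and again pass to the lightest partner. By the last sentence of Theorem 2, step 5 records a score no greater than the optimum. ∎

**Theorem 4.** *In general position, Algorithm 1 can be implemented in $\tilde O(mn^3)$ time.*

*Proof.* Step 1 was bounded above. Step 3 makes $O(mn^3)$ distance queries. Step 4 makes $O(mn^2)$ calls to Lemma 6.

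In step 5, compute $(\delta(A,q),\delta(B,q))$ for each $q\in N_v(C)$ and discard dominated pairs. Sort the rest so that the first coordinate increases and the second decreases. Each minimization is then a binary search. There are $O(n^2)$ calls to Lemma 6, so the step costs $\tilde O(mn^2+n^3)$.

For step 2, take the triangles that meet $C$ or a route to a member of $N_a(C)\cup N_b(C)$. By (1) and (2) there are $O(mn^2)$ of them, and by (X3) their union is convex. Let $G$ be the visibility graph of the nodes in this union, weighted by length. Distances in $G$ equal distances in $X$.

A node sees at most one lift of each point of $V$. To find its neighbors, extend its route by each incident visibility edge of $\mathcal W$ and look up the endpoint in the sorted list of nodes, using Lemma 5. So $G$ has $O(mn^3)$ edges and is built in $\tilde O(mn^3)$ time.

To test a threshold $t$, run Dijkstra's algorithm from all $A'\in N_a(C)$ with $\delta(A,A')\le t$ at once. Check whether some $B'\in N_b(C)$ with $\delta(B,B')\le t$ is reached within distance $\ell$. Binary search over the $O(mn)$ possible thresholds completes the step.

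Finally, the two output routes cross $O(mn)$ triangles, and the funnel algorithm tightens them in linear time. ∎

## 6 From Paths to Trajectories

Suppose the robots have top speeds $\mu_a,\mu_b>0$, possibly different, and can change velocity instantly. Reaching a placement takes time at least
$$T(A',B')=\max\big(\delta(A,A')/\mu_a,\ \delta(B,B')/\mu_b\big).$$
Teshnizi and Shell prescribe, for equal top speeds, that the robots move at constant speeds and arrive together. The same timing works here.

**Theorem 5.** *In general position, trajectories minimizing the later arrival time can be computed in $\tilde O(mn^3)$ time.*

*Proof.* Divide each robot's lengths by its top speed in the scores and thresholds of Algorithm 1. The proofs of Theorems 3 and 4 are unchanged, so the algorithm minimizes $T$ over placements with $\delta(A',B')\le\ell$. Traverse both geodesics at constant speed in time $T$. This respects the speed limits, and by Lemma 1 it respects the cable length. ∎

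## 7 Discussion of the Method

### 7.1 A Single Anchored Robot

If $b$ must stay at $r_b$, one web suffices. Up to logarithmic factors, the next result improves the bound of Brass et al. (2015) by a factor of $\min(m,n)$.

**Theorem 6.** *In general position, a shortest path for an anchored robot can be found in $\tilde O(mn+n^2)$ time. A single set of $O(mn)$ paths contains an optimum for every cable length that admits a solution.*

*Proof.* Lemma 1 applies with $B'=B$. Given a lift of $d_a$, consider the lifts that are no farther from either $A$ or $B$, and choose one closest to $A$. By Lemma 2 it belongs to $N_a(C)$, which has $O(mn)$ members. Evaluate them all by Lemma 5, storing only the $O(n)$ web chords and tree paths of $d_a$. ∎

### 7.2 Rope Teams and Degenerate Inputs

Now let $k\ge2$ robots be joined by cables along the edges of a tree. A rope team is the case of a path. Each cable has its own length bound and satisfies Definition 1, and cables may cross one another. Let $m\ge k-1$ be the total number of initial cable segments.

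**Theorem 7.** *Without any general position assumption, an optimal motion for such a team can be found in $(mn)^{O(k)}$ time, for any objective that is nondecreasing in the $k$ path lengths and can be evaluated in polynomial time.*

*Proof.* Fix one shortest path between every two points of $V$. For a triangle $Y$ of $X$, let $R(Y)$ be the set of triangles reachable from $Y$ as follows: follow a chord through two nodes to a node, then a lifted fixed shortest path (possibly trivial), then another chord through two nodes. By (2), $R(Y)$ has polynomial size, and it can be listed in polynomial time.

We claim that for any triangles $Y,Z$ there is a deck transformation $g$ with
$$gZ\in R(Y),\qquad \delta(y,gz)\le\delta(y,z)\quad\text{for all }y\in Y,\ z\in Z.\tag{3}$$
If a point of $Y$ sees a point of $Z$, apply Lemma 4 to two of their sides and take $g$ to be the identity.

Otherwise apply Lemma 3 to $(Y,Z)$, obtaining $q$, and then to $(\{q\},Y)$. This gives a node $p$, possibly equal to $q$, such that every geodesic from $Y$ to $Z$ contains $[p,q]$. Moreover, $p$ sees a point of $Y$ and $q$ sees a point of $Z$. Lift at $p$ the fixed shortest path between the projections of $p$ and $q$, and let $g$ take $q$ to its end. Replacing $[p,q]$ by that path proves the inequality, and Lemma 4 shows that $gZ\in R(Y)$.

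Because the cables form a tree, they lift together to a connected set containing the starts $A_1,\dots,A_k$. Apply Lemma 1 to each cable with a common time parameter. It shows that lifts $A'_1,\dots,A'_k$ of the destinations give a solution exactly when every final cable meets its length bound.

Take such lifts. Let $K_0$ be the subtree of $O(mn)$ triangles met by the initial cables. Let $K$ be the smallest subtree that also contains the homes of the $A'_i$. Mark the triangles of $K_0$, those homes, and the triangles of degree three in $K$. The edges of $K$ outside $K_0$ form at most $2k$ *corridors*, that is, paths with marked ends and unmarked interiors.

Assign the identity $h_Y$ to each $Y\in K_0$ and work outward. For a corridor from $Y$ to $Z$, put $h_Z=h_Yg$, with $g$ from (3). Move each $A'_i$ by the transformation assigned to its home.

Consider a geodesic between two of the original $2k$ points. By (X3) it can be cut at a point in each marked triangle along its dual path. Consecutive points lie in one marked triangle, or both in $K_0$, or at the two ends of a corridor. Move each point by the transformation of its triangle. By (3), no consecutive distance grows. Hence no path length and no final cable length grows.

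Since $h_ZZ\in R(h_YY)$, some optimum arises from the following choices. Choose at most $2k$ triangles in succession, each from $R(Y)$ for some $Y$ that is in $K_0$ or was chosen earlier. Then assign each destination to one of these triangles or to a triangle of $K_0$. There are $(mn)^{O(k)}$ possibilities, and the funnel algorithm evaluates each in polynomial time. ∎

Taking $k=2$ shows that the TRPMPP is solvable in polynomial time on every input.

## 8 Conclusion

The theorem of Teshnizi and Shell removes timing from the tethered pair problem and leaves a choice of homotopy classes. We have shown that this choice can be made exactly in polynomial time. In general position, the shortest path map supplies a small set of segments whose crossings identify the useful classes, and the planner runs in time near-linear in $m$ and near-cubic in $n$.

These are worst-case guarantees. The planner has not been implemented, and we prove no matching lower bound. Two questions remain open: whether the pair problem can be solved in $\tilde O(mn^2)$ time, and whether a rope team can be planned exactly in time polynomial in the number of robots.

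## References

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Brass P, Vigan I, Xu N (2015) Shortest path planning for a tethered robot. *Computational Geometry* 48.

Bridson MR, Haefliger A (1999) *Metric Spaces of Non-Positive Curvature*. Springer.

Chambers EW, Colin de Verdière É, Erickson J, Lazard S, Lazarus F, Thite S (2010) Homotopic Fréchet distance between curves or, walking your dog in the woods in polynomial time. *Computational Geometry* 43.

Guibas LJ, Hershberger J (1989) Optimal shortest path queries in a simple polygon. *Journal of Computer and System Sciences* 39.

Hershberger J, Snoeyink J (1994) Computing minimum length paths of a given homotopy class. *Computational Geometry* 4.

Hershberger J, Suri S (1997) Matrix searching with the shortest-path metric. *SIAM Journal on Computing* 26.

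Hershberger J, Suri S (1999) An optimal algorithm for Euclidean shortest paths in the plane. *SIAM Journal on Computing* 28.

Kim S, Bhattacharya S, Kumar V (2014) Path planning for a tethered mobile robot. In: *Proc. IEEE ICRA*.

Lee DT, Preparata FP (1984) Euclidean shortest paths in the presence of rectilinear barriers. *Networks* 14.

Liu J, Fu M, Shi L, Yang C, Zhang W (2025) A fast method for planning all optimal homotopic configurations for tethered robots and its extended applications. arXiv:2507.11880.

Salzman O, Halperin D (2015) Optimal motion planning for a tethered robot: efficient preprocessing for fast shortest paths queries. In: *Proc. IEEE ICRA*.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *Journal of Computer and System Sciences* 26.

Teshnizi RH, Shell DA (2021) Motion planning for a pair of tethered robots. arXiv:2102.13212.

Wang H (2021) A new algorithm for Euclidean shortest paths in the plane. In: *Proc. ACM STOC*. arXiv:2102.12589.

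Xavier PG (1999) Shortest path planning for a tethered robot or an anchored cable. In: *Proc. IEEE ICRA*.

Yang T, Xiong R, Wang Y (2022) Efficient distance-optimal tethered path planning in planar environments: the workspace convexity. arXiv:2208.03969.
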